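\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lft}{\operatorname{left}}
\newcommand{\rgt}{\operatorname{right}}

\title{The Exponential Query Cost of Pareto-Optimality\\ in Connected Proportional Cake-Cutting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cake can be divided proportionally into $n$ connected pieces with $O(n\log n)$ Robertson--Webb queries. Ortega and Segal-Halevi asked whether an algorithm can also make the division Pareto-optimal. We show that, for agents with strictly positive valuations and with Pareto-optimality taken among connected allocations, this takes $2^{\Theta(n)}$ queries. Our main result is the lower bound. It holds for randomized protocols with bounded error, for weak Pareto-optimality, and for densities arbitrarily close to uniform, even though a solution that can be verified with $n^2$ queries always exists. The upper bound is attained by a mechanism that, judged at the start of play, is not obviously manipulable. The exponential cost is due to exactness: approximate weak Pareto-optimality needs only polynomially many queries.
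\end{abstract}

\section{Introduction}

Heirs who divide a strip of land may reasonably make three demands. Each wants a single plot (\emph{connectedness}). Each wants at least $1/n$ of the total value (\emph{proportionality}). And there should be no other division into single plots that benefits some of them and harms none (\emph{Pareto-optimality}). The first two demands can be met with $O(n\log n)$ questions \citep{even1984}, but the procedures that meet them do not guarantee the third.

\citet{ortega2019} came to the third demand through incentives. Strategy-proof query protocols cannot be proportional \citep{branzei2015}, so they studied the weaker requirement of \emph{not-obvious manipulability} (NOM) of \citet{troyan2020}. They showed that proportionality rules out worst-case manipulations of a direct mechanism, and that Pareto-optimality rules out best-case ones. They then asked whether any algorithm finds allocations that are proportional, Pareto-optimal and connected.

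In this paper we answer their question in the Robertson--Webb model. For \emph{hungry} agents, who value every interval of positive length, there is such a mechanism. It is NOM and asks at most $n2^n$ queries (Theorem~\ref{thm:upper}). Our main result is that exponential growth cannot be avoided. For large $n$, every protocol for this task needs more than $2^{n/250}$ queries, even if it ignores incentives, is randomized, and may err with probability $1/3$ (Theorem~\ref{thm:lower}). Adding Pareto-optimality to connected proportional division therefore raises its query complexity from nearly linear to exponential.

The difficulty in proving this is that the protocol chooses its own target. It may favor any agents it likes and aim at whichever proportional point of the Pareto frontier is easiest to reach. Moreover, every instance has such a point whose optimality can be checked with $n^2$ queries. We construct valuations for which every allocation that the protocol can reach is, with high probability, dominated by one that it has not seen.

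\section{Related Literature}

Three lines of work are close to ours.

The first concerns the query complexity of fairness alone. Connected proportional division takes $\Theta(n\log n)$ queries \citep{even1984,woeginger2007}. To our knowledge, no stronger lower bound was known for our problem. Envy-freeness with disconnected pieces is now known to take polynomially many queries \citep{aziz2026,mackenzie2026a}. With connected pieces and $n\ge3$ it admits no finite protocol \citep{stromquist2008}, and for $n\geq7$ its $\varepsilon$-approximation takes $(1/\varepsilon)^{\Omega(1)}$ queries \citep{mackenzie2026b}. These lower bounds do not carry over to our problem, which for hungry agents is a relaxation of connected envy-freeness. We do borrow, from \citet{stromquist2008} and \citet{procaccia2017}, the idea of an exact solution that queries can approach but cannot hit.

The second concerns efficiency under connectivity. \citet{segal2018} study Pareto-optimality among connected allocations axiomatically. \citet{bei2012} and \citet{aumann2013} prove NP-hardness of maximizing particular welfare functions, and \citet{igarashi2019} study the complexity of Pareto-optimality for connected bundles of indivisible goods. Hardness of a particular welfare function does not rule out that some other Pareto-optimal allocation is easy to find.

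The third, and closest, is the work of \citet{janko2024}. They ask whether a connected allocation gives every agent strictly more than a prescribed share. Deciding this takes $\Theta(n2^n)$ queries in general, but only $\Theta(n^2)$ for hungry agents with shares $1/n$. Our upper bound uses their dynamic program over sets of agents (see also \citealp{aumann2013}). Our lower bound uses their idea of hiding a small perturbation at one of exponentially many subset sums. In their problem the shares are part of the input and can be chosen to have distinct subset sums. In ours the protocol picks the shares, and may try to make those sums coincide. Preventing this is the new part of our proof.

\section{Model}

\subsection{Agents and allocations}

The cake is $[0,1]$ and $N$ is a set of $n\geq2$ agents. Agent $i$ has a non-atomic probability measure $u_i$ on the cake, and is \emph{hungry} if $u_i$ is positive on every interval of positive length.

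A \emph{connected allocation} $X$ consists of cuts $0=x_0\le x_1\le\dots\le x_n=1$ and an ordering $\pi$ of the agents. Agent $\pi(k)$ receives $X_{\pi(k)}=[x_{k-1},x_k]$, and we say that she occupies \emph{seat} $k$. The allocation is \emph{proportional} if $u_i(X_i)\ge1/n$ for all $i$. It is \emph{Pareto-optimal} if no connected allocation is weakly better for all agents and strictly better for one. It is \emph{weakly Pareto-optimal} if no connected allocation is strictly better for all agents.\footnote{Comparing with disconnected allocations would make the task infeasible. Let one agent be uniform and let the other have densities $\frac12,\frac32,\frac12,\frac32$ on the four quarters of the cake. A connected proportional allocation must cut at $1/2$, and then both agents gain by exchanging parts of their pieces.}

For hungry agents the two notions coincide. An agent who strictly gains can pass part of her gain to a neighbor by moving their common cut, and so on along the cake.

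\subsection{Queries and manipulations}

A protocol learns about the agents through the queries of \citet{robertson1998}. The query $\mathrm{eval}(i;x,y)$ returns $u_i([x,y])$. The query $\mathrm{cut}(i;x,\alpha)$ returns the smallest $y$ with $u_i([x,y])=\alpha$. Only queries are counted, and computation is free. Our lower bound allows arbitrary real arguments and output cuts. It also allows \emph{reverse cuts}, which return the largest $y$ with $u_i([y,x])=\alpha$.

Let $\mathcal M_i(u)$ be the piece that a deterministic mechanism gives to $i$ when the agents answer according to the profile $u$. Following \citet{ortega2019}, the mechanism is NOM if, for all $i$, $u_i$ and $u_i'$,
\begin{align}
\inf_{u_{-i}}u_i(\mathcal M_i(u_i',u_{-i}))&\le\inf_{u_{-i}}u_i(\mathcal M_i(u_i,u_{-i})),\label{eq:inf}\\
\sup_{u_{-i}}u_i(\mathcal M_i(u_i',u_{-i}))&\le\sup_{u_{-i}}u_i(\mathcal M_i(u_i,u_{-i})).\label{eq:sup}
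\end{align}
Here $u_{-i}$ ranges over all profiles in the domain, so the comparison is made at the start of play. We make no claim about comparisons made after other agents' answers have been observed.

\section{Results}

We begin with the mechanism, which we call \textbf{rightmost gains}. For hungry agents it has three steps.
\begin{itemize}
\item Every agent answers $\mathrm{cut}(i;0,1/n)$. Let $f$ be the agent with the rightmost answer, with ties broken by index.
\item For each $S\subseteq N\setminus\{f\}$, find the smallest point $\lft(S)$ such that the members of $S$ can get disjoint intervals worth $1/n$ within $[0,\lft(S)]$. We have $\lft(\emptyset)=0$ and
\[
\lft(S)=\min_{i\in S}\ \mathrm{cut}\bigl(i;\lft(S\setminus\{i\}),1/n\bigr),
\]
where an impossible cut counts as $+\infty$. Symmetrically, find the largest point $\rgt(S)$ such that they can be served within $[\rgt(S),1]$.
\item Among the partitions $(S,S')$ of $N\setminus\{f\}$ with $\lft(S)\le\rgt(S')$, choose one that maximizes $u_f([\lft(S),\rgt(S')])$. Give this interval to $f$, and serve $S$ on its left and $S'$ on its right.
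\end{itemize}

\begin{theorem}\label{thm:upper}
For hungry agents, rightmost gains is connected, proportional, Pareto-optimal and NOM. It asks at most $n2^n$ queries.
\end{theorem}

\begin{proof}
Agent $f$ gets the most that she can get in any connected allocation that gives at least $1/n$ to everyone else. This is at least $1/n$, because connected proportional allocations exist. No connected allocation is then strictly better for everyone, so the outcome is weakly Pareto-optimal and hence Pareto-optimal.

A cut together with a check that it is possible takes two queries. So does a reverse cut for a hungry agent. The second step has $(n-1)2^{n-2}$ pairs $(S,i)$, so the total is at most $n+(n-1)2^n+2^{n-1}\le n2^n$.

For \eqref{eq:inf} we use the argument of \citet[Lemma 3]{ortega2019}. A truthful agent gets at least $1/n$. If all her opponents have her true valuation, she gets at most $1/n$ whatever she reports. For \eqref{eq:sup}, take $x>0$ with $u_i([0,x])<1/n$, and let the other agents share a hungry valuation in which $[0,x]$ is worth more than $1-1/n$. If $i$ is truthful, then $f=i$ and she gets at least $u_i([x,1])$. This tends to $1$ as $x\to0$.
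\end{proof}

Our main theorem says that no protocol avoids the exponential cost.

\begin{theorem}\label{thm:lower}
Let $n$ be sufficiently large and let $\varepsilon>0$. For every protocol, possibly randomized, that asks at most $2^{n/250}$ queries, there is a profile of positive piecewise-constant densities with values in $[1-\varepsilon,1+\varepsilon]$ on which it returns a connected, proportional and weakly Pareto-optimal allocation with probability at most $1/4$.
\end{theorem}

Three comments are in order before the proof.

First, Theorems \ref{thm:upper} and \ref{thm:lower} show that, for hungry agents, both the deterministic and the bounded-error randomized query complexity are $2^{\Theta(n)}$. By Markov's inequality, the same holds for the expected number of queries. We have not optimized the constant $250$.

Second, the obstacle lies in finding a solution and not in verifying one. A connected envy-free allocation always exists \citep{stromquist1980}, is proportional, and can be verified with $n^2$ eval queries. It is also weakly Pareto-optimal (see \citealp{brams1996}), since every connected allocation has a piece contained in one of its pieces.

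Third, the theorem concerns exact optimality and the number of queries. The densities we construct have very many breakpoints, and the improvements that the protocol misses are very small. Section~\ref{sec:other} shows that an exponential bound requires them to be small.

\section{Proof of Theorem \ref{thm:lower}}

We first describe the idea. The agents are almost uniform. There is an envy-free allocation, the \emph{center}, in which they all have the same utility, but the protocol cannot locate it. The utilities it delivers will therefore be unequal. Keeping these utilities, we can seat the better-off agents early, which pushes the cuts to the right of the center, or late, which pushes them to the left. We design the valuations so that both rearrangements are essentially as efficient as the protocol's output. However, certain agents need slightly different lengths of cake on the two sides. Whatever utilities the protocol chooses, permuting these agents then produces exponentially many different cuts on at least one side. A rare bump in the valuations at any of these cuts allows everyone to gain.

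We rescale so that the cake is $[0,n]$ and is worth $n$ to every agent. Densities are unchanged, and proportionality now means a utility of at least $1$. Put
\[
h=\Bigl\lfloor\frac n3\Bigr\rfloor,\quad m=\Bigl\lfloor\frac n{60}\Bigr\rfloor,\quad v=\Bigl\lfloor\frac m2\Bigr\rfloor-1,\quad M=\binom{v}{\lfloor v/2\rfloor}^{1/2},\quad q=\Bigl\lfloor\frac M{60}\Bigr\rfloor .
\]
Since $M=2^{n/240-o(n)}$, for large $n$ we have $q\ge2\cdot2^{n/250}+n$. We also have $h/17\ge m+16$.

\subsection{Orderings and scores}

Give each agent $i$ a \emph{color} $\chi(i)\in\{0,1,2\}$, so that each color has $h$ or $h+1$ agents. Agents $1,\dots,m$ have color $0$ and are called \emph{carriers}. For a carrier $i$, let $\beta_i^+=2^{i+1}$ and let $\beta_i^-$ be the average of $\beta_1^+,\dots,\beta_m^+$. For other agents let $\beta_i^+=\beta_i^-=0$. The two vectors have the same sum. Distinct sets of carriers have $\beta^+$-sums that differ by at least $4$, whereas their $\beta^-$-sums depend only on their size.

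Let $a=9$ and $b=3h-16$, and call seats $a,\dots,b$ the \emph{stage}. We define two color patterns on the stage. Both have $P_\pm(a)=P_\pm(b)=0$, and for $0<t<b-a$,
\[
P_+(a+t)=t\bmod3,\qquad P_-(a+t)=(t+1)\bmod3 .
\]
Since $b-a\equiv2\pmod3$, adjacent seats have different colors in each pattern. The two patterns disagree at every seat strictly between $a$ and $b$. For a sign $\sigma\in\{+,-\}$, an ordering is \emph{$\sigma$-proper} if seats $1$ and $2$ have colors $1$ and $2$, the stage follows $P_\sigma$, and all carriers are on the stage.

Let $\Delta=n2^{m+1}$. For $a\le k<b$ and $\sigma\in\{+,-\}$, define
\begin{align*}
\varphi_i(k,\sigma)={}&\Delta\bigl(\one[\chi(i)=P_\sigma(k)]-\one[\chi(i)=P_\sigma(k+1)]\bigr)\\
&+\beta_i^\sigma\bigl(\one[P_\sigma(k)=0]-\one[k=b-1]\bigr).
\end{align*}
For all other $k$, and for $\sigma=0$, let $\varphi_i(k,\sigma)=0$. Given an ordering $\pi$ and signs $\sigma_k\in\{+,0,-\}$, the \emph{bonus} of seat $k$ is
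\[
B_k=\varphi_{\pi(k)}(k,\sigma_k)-\varphi_{\pi(k)}(k-1,\sigma_{k-1}),
\]
and the \emph{score} is $\sum_{k=1}^nB_k$. Let $G=2\Delta(b-a)+\sum_i\beta_i^+$.

\begin{lemma}\label{lem:score}
The score never exceeds $G$. If $\pi$ is $\sigma$-proper and all signs equal $\sigma$, then the score is $G$, and $B_k-\beta^\sigma_{\pi(k)}$ depends only on $k$.
\end{lemma}

\begin{proof}
Suppose that the stage follows $P_\sigma$ and $\sigma_a=\dots=\sigma_{b-1}=\sigma$. Then $B_k=\Delta+\beta^\sigma_{\pi(k)}$ for $k\in\{a,b\}$, $B_k=2\Delta+\beta^\sigma_{\pi(k)}$ for $a<k<b$, and $B_k=0$ off the stage. So the score is at most $G$, with equality if all carriers are on the stage.

In any other case, write the score as
\[
\sum_{k=a}^{b-1}\bigl(\varphi_{\pi(k)}(k,\sigma_k)-\varphi_{\pi(k+1)}(k,\sigma_k)\bigr).
\]
The $\Delta$-part of the $k$-th term is $2\Delta$ if $\sigma_k\ne0$ and seats $k$ and $k+1$ both follow $P_{\sigma_k}$. Otherwise it is at most $\Delta$. If it were $2\Delta$ for every $k$, consecutive signs would agree, because the patterns disagree at the seat between them, and we would be in the first case. So the $\Delta$-parts sum to at most $2\Delta(b-a)-\Delta$. The $\beta$-parts sum to at most $n2^{m+1}=\Delta$.
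\end{proof}

Next we show that any inequality among the agents can be used to push all the cuts within the stage to a side of our choice. We write $\|\xi\|=\max_i|\xi_i|$.

\begin{lemma}\label{lem:order}
Let $\xi\in\mathbb R^N$ have sum zero. There are a set $V$ of $v$ carriers and, for each $\sigma\in\{+,-\}$, a $\sigma$-proper ordering $\pi_\sigma$ with the following property. If $\pi$ is obtained from $\pi_\sigma$ by permuting the members of $V$ among their seats, then
\[
\sigma\sum_{l\le k}\xi_{\pi(l)}\ge\frac{\|\xi\|}{2n}\qquad\text{for all }a\le k<b .
\]
\end{lemma}

\begin{proof}
Write $\xi_i=\mu_{\chi(i)}+\eta_i$, where $\mu_T$ is the mean of $\xi$ over color $T$. Within color $0$, choose distinct agents $i^+$ and $i^-$ with the largest and the smallest $\eta$. Among the carriers other than these two, choose a set $V$ of size $v$ on which $\eta\ge0$ throughout or $\eta\le0$ throughout. Replacing $\xi$ by $-\xi$ exchanges the roles of $i^+$ and $i^-$ and preserves this property of $V$. It therefore suffices to construct, for either pattern, a proper ordering whose partial sums are at least $\|\xi\|/(2n)$.

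\emph{Colors of the seats.} Let $T^*$ be a color with the largest mean $\mu^*\ge0$. Give seats $1$ and $2$ the colors $1$ and $2$, give the six seats $3,\dots,8$ the color $T^*$, and let the stage follow the pattern. This uses at most $h-1$ seats of each color and at least $h-7$ of color $0$. The remaining agents will sit after seat $b$. They include at least one agent of each color and at most eight of color $0$.

\emph{Contribution of the means.} Fix $a\le k<b$. Color $T$ occupies $t+\epsilon_T+6\cdot\one[T=T^*]$ of the first $k$ seats, for some $0\le t\le h$ and $\epsilon_T\in\{0,1\}$. It has $h+\epsilon'_T$ agents in all, with $\epsilon_T'\in\{0,1\}$, and $\sum_T(h+\epsilon'_T)\mu_T=0$. So the means contribute
\[
6\mu^*+\sum_T\Bigl(\epsilon_T-\frac th\epsilon'_T\Bigr)\mu_T\ \ge\ 6\mu^*-\sum_T|\mu_T|
\]
to the $k$-th partial sum. At most two means are positive, so
\[
h\sum_T|\mu_T|\le2\sum_{T:\mu_T>0}(h+\epsilon'_T)\mu_T\le4(h+1)\mu^*\le5h\mu^* .
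\]
The contribution is thus at least $\mu^*\ge\max_T|\mu_T|/5$.

\emph{Contribution of $\eta$.} Fix a color, and let $\eta^+$ and $-\eta^-$ be its largest and smallest values of $\eta$. These values sum to zero over the color, so $\min(\eta^+,\eta^-)\ge\max(\eta^+,\eta^-)/n$. We seat its agents so that their $\eta$-values contribute at least $\min(\eta^+,\eta^-)/2$ to the $k$-th partial sum, for every $a\le k<b$. Adding the contributions then proves the lemma.

For colors $1$ and $2$, use decreasing order of $\eta$. The first $k$ seats contain some but not all agents of the color. The sums of such initial segments start at $\eta^+$, rise, fall, and end at $\eta^-$, which gives the bound.

For color $0$, at least $h/17\ge m+16$ agents have $\eta\ge-\eta^+/16$, since otherwise the sum of $\eta$ would be negative. Likewise at least $m+16$ have $\eta\le\eta^-/16$. Fill the at most six seats of color $0$ before the stage with agents of the first kind, and the at most eight after it with agents of the second kind. There are enough of them to avoid the carriers, $i^+$ and $i^-$. Put $i^+$ in seat $a$ and $i^-$ in seat $b$. In between, seat the other agents of color $0$ as a group with $\eta\ge0$ followed by a group with $\eta\le0$, keeping $V$ within one group. The contribution is at least $\eta^+/2$ at $k=a$ and at least $\eta^-/2$ at $k=b-1$. In between it rises and then falls, however $V$ is permuted.
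\end{proof}

\subsection{The valuations}

Let $J=q+1$ and $L=20J2^q$. We take $\lambda>0$ sufficiently small in terms of $n$ and $\varepsilon$. \emph{Throughout the proof, constants in $O(\cdot)$ depend only on $n$.}

Draw $e_1,\dots,e_J$ and $d_2,\dots,d_J$ independently and uniformly from $\{1,\dots,L\}$. Starting from $r_0=1$ and $s_1=\theta_1=\lambda$, define
\[
r_j=s_j\lambda^{2e_j},\qquad\delta_j=s_j\lambda^{2L+1},\qquad s_{j+1}=\lambda\delta_j,\qquad\theta_{j+1}=\theta_j+d_{j+1}s_{j+1},
\]
up to index $J$, and let $\theta=\theta_J$. The numbers $s_j$ and $\delta_j$ are not random. We have $\theta\ge\lambda$, $r_1\le\lambda^3$, and
\begin{equation}\label{eq:scales}
\delta_j\le\lambda r_j,\qquad r_{j+1}\le\lambda\delta_j,\qquad|\theta-\theta_j|=O(\lambda\delta_j).
\end{equation}

The cuts of the center are $c_0=0$ and $c_k=k-(n-k)\theta$ for $1\le k\le n$. The first piece has length $1+\theta-n\theta$, and all the others have length $1+\theta$. For $1\le k<n$, $1\le j\le J$ and $\sigma\in\{+,-\}$, define the \emph{zone}
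\[
Z(k,j,\sigma)=\{x:\ |x-k|\le1/4,\ \ 2r_j\le\sigma(x-c_k)\le r_{j-1}\}.
\]
The zones are disjoint intervals, which approach $c_k$ from both sides as $j$ grows.

Let $\kappa_{ik}=n$ if $k=1$ and $\chi(i)=1$, and $\kappa_{ik}=0$ otherwise. Define $\psi_i(0)=\psi_i(n)=0$, $\psi_i(c_k)=\kappa_{ik}\theta$ for $1\le k<n$, and
\begin{equation}\label{eq:psi}
\psi_i(x)=\delta_j\varphi_i(k,\sigma)+\kappa_{ik}\theta_j\qquad\text{for }x\in Z(k,j,\sigma).
\end{equation}
Extend $\psi_i$ to $[0,n]$ by linear interpolation. In the \emph{base profile} $F^0$, agent $i$ values $[0,x]$ at $F_i^0(x)=x+\psi_i(x)$. By \eqref{eq:scales}, both $\psi_i$ and its slopes are $O(\lambda)$. Indeed, the gap on the inner side of a zone with index $j$ has length at least $r_j$, and $\psi_i$ changes by $O(\delta_j)$ across it. All other gaps have length at least $1/2$.

We now add the bumps. For $a\le k<b$, a \emph{site} of $Z(k,j,\sigma)$ is an integer multiple $w$ of $\delta_j$ such that $[w-\delta_j,w+\delta_j]$ lies in that zone. Each site is made \emph{active} independently with probability $3/M$. For each active site $w$ of $Z(k,j,\sigma)$, we add the bump
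\[
\sqrt\lambda\,\max\{0,\ \delta_j-|x-w|\}
\]
to $F_i^0(x)$ for every agent $i$ of color $P_\sigma(k)$. The result is the \emph{true profile} $F$. Both profiles have piecewise-constant densities of the form $1+O(\sqrt\lambda)$, which lie in $[1/2,2]\cap[1-\varepsilon,1+\varepsilon]$. The distribution of $F$ has finite support.

\subsection{What the protocol learns}

A \emph{probe} with argument $x$ asks either for $F_i(x)$ (a \emph{direct} probe) or for $F_i^{-1}(x)$ (an \emph{inverse} probe). Its \emph{location} is $x$ in the first case and the answer in the second. Any eval, cut or reverse cut can be simulated by two probes. In this subsection, probes are answered according to the base profile.

Call a probe \emph{remote} if its argument is at distance at least $1/8$ from each of $1,\dots,n-1$. Its location is then at distance at least $1/9$ from these integers. There $F^0$ is not random, so neither is the answer.

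Any other probe has $|x-k|<1/8$ for one $k\in\{1,\dots,n-1\}$, and we associate with it a \emph{guess} $g$ of $\theta$. For an inverse probe with $\kappa_{ik}=n$, let $g=x-1$, so that $x-F_i^0(c_1)=g-\theta$. In all other cases let $g=(k-x)/(n-k)$, so that $x-c_k=(n-k)(\theta-g)$. Recall that $F_i^0(c_k)=c_k$ when $\kappa_{ik}=0$, and that densities lie in $[1/2,2]$. In every case, the location $z$ therefore satisfies
\begin{equation}\label{eq:guess}
|g-\theta|/2\le|z-c_k|\le2n|g-\theta|,
\end{equation}
and its side of $c_k$ is determined by the probe and the sign of $g-\theta$.

We submit the guess to tests $j=1,\dots,J$ in turn.
\begin{itemize}
\item If $|g-\theta_j|\ge r_j/\lambda$, we stop and call the probe \emph{safe of depth $j$}.
\item If $\lambda r_j<|g-\theta_j|<r_j/\lambda$, we stop and call it \emph{unsafe}.
\item If $|g-\theta_j|\le\lambda r_j$, it \emph{passes} test $j$.
\end{itemize}
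A probe that passes all $J$ tests is also unsafe. Remote probes count as safe of depth $1$.

\begin{lemma}\label{lem:safe}
The answer to a safe probe of depth $j$ is determined by the probe, $j$ and $\theta_j$. If the probe is not remote, its location $z$ lies in a zone $Z(k,j,\sigma)$ and satisfies $|z-c_k|\ge r_j/(4\lambda)$. If moreover $j\ge2$, then $|z-c_k|=O(\lambda r_{j-1})$.
\end{lemma}

\begin{proof}
We have already dealt with remote probes. For the others, \eqref{eq:scales} gives $|g-\theta|\ge r_j/(2\lambda)$ and shows that $g-\theta$ has the sign of $g-\theta_j$. For $j\ge2$, passing test $j-1$ gives $|g-\theta|=O(\lambda r_{j-1})$. The bounds on $z$ follow from \eqref{eq:guess}. Since also $|z-k|\le1/4$, they place $z$ in $Z(k,j,\sigma)$, with $\sigma$ determined by the probe and $\theta_j$. The answer is $x$ plus or minus the constant in \eqref{eq:psi}.
\end{proof}

\begin{lemma}\label{lem:hide}
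If a deterministic protocol makes at most $q$ probes of the base profile, then with probability at least $9/10$ all of them are safe.
\end{lemma}

\begin{proof}
Let $E_j$ be the event that the first unsafe probe stops at test $j$. Fix all the random variables except $e_j$, which affects only test $j$. By Lemma~\ref{lem:safe}, a given probe has at most two possible answers over the values of $e_j$ for which it is safe. Hence, over all values of $e_j$, fewer than $2^q$ different probes occur up to and including the first unsafe one. The intervals $(\lambda r_j,r_j/\lambda)$ for different values of $e_j$ are disjoint, so each of these probes stops as unsafe at test $j$ for at most one value. Thus $\Pr(E_j)\le2^q/L$.

For $j<J$, let $E'_j$ be the event that some probe passes tests $j$ and $j+1$ while all earlier probes are safe of depth at most $j$. Fix all the variables except $d_{j+1}$. This variable affects neither the first $j$ tests nor the answers to safe probes of depth at most $j$. So the first probe that is not safe of depth at most $j$ does not depend on it. Since $\lambda r_{j+1}<s_{j+1}/2$, that probe passes test $j+1$ for at most one value of $d_{j+1}$. Thus $\Pr(E'_j)\le1/L$.

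Suppose that none of these events occurs and yet some probe is unsafe. The first unsafe probe then passes all $J$ tests. As no $E_j'$ occurs, the first probes to pass tests $1,\dots,J$ are all different, which is impossible because $J>q$. The probability of an unsafe probe is therefore at most $J(2^q+1)/L\le1/10$.
\end{proof}

\subsection{Improving the protocol's allocation}

\begin{lemma}\label{lem:improve}
Fix the base profile. Let $X$ be a connected allocation that gives utilities $U_i\ge1$ under $F^0$, and suppose that the direct probes at its cuts $x_1,\dots,x_{n-1}$ are safe. With probability at least $19/20$ over the active sites, some connected allocation gives every agent $i$ more than $U_i$ under $F$.
\end{lemma}

\begin{proof}
Let $\pi_0$ be the ordering of $X$. Every piece has length at least $1-O(\lambda)$, so $x_k=k+O(\lambda)$. In particular, the probes at the cuts are not remote.

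\emph{Step 1: the first two seats.} We have
\[
\sum_iU_i=n+\sum_{k=1}^{n-1}\bigl(\psi_{\pi_0(k)}(x_k)-\psi_{\pi_0(k+1)}(x_k)\bigr).
\]
Suppose that $\pi_0(1)$ does not have color $1$, or that $\pi_0(2)$ does. Then the term $k=1$ is at most $0$ and the other terms are $O(\delta_1)$. Since all utilities are at least $1$, each $U_i$ is at most $1+O(\delta_1)<1+\theta$. But the cuts $c_k$, with colors $1$ and $2$ in the first two seats, give everyone $1+\theta$ under $F$, and we are done. We may thus assume that $\pi_0(1)$ has color $1$ and $\pi_0(2)$ does not.

\emph{Step 2: the utilities are unequal.} Let $j$ be the smallest depth of the probes at the cuts. Put $y_k=x_k-c_k$, so that $y_0=y_n=0$, and let $\rho=\max_k|y_k|$. Then
\begin{equation}\label{eq:rho}
r_j/(4\lambda)\le\rho=O(\lambda r_{j-1}).
\end{equation}
This follows from Lemma~\ref{lem:safe}, together with $x_k=k+O(\lambda)$ when $j=1$. Let $\sigma_k$ be the sign of $y_k$ if the probe at $x_k$ has depth $j$, and $0$ otherwise. Let $B^0_k$ be the bonuses of $\pi_0$ with these signs. By \eqref{eq:scales} and \eqref{eq:psi},
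\[
U_{\pi_0(k)}=1+\theta+y_k-y_{k-1}+\delta_jB^0_k+O(\lambda\delta_j).
\]
Let $\xi_i$ be $U_i$ minus the average utility. Averaging the last equation and applying Lemma~\ref{lem:score} gives
\begin{equation}\label{eq:old}
U_i\le1+\theta+\xi_i+\delta_jG/n+O(\lambda\delta_j).
\end{equation}
The same equation gives $\xi_{\pi_0(k)}=y_k-y_{k-1}+O(\delta_j)$. As $\delta_j=O(\lambda^2\rho)$, we obtain
\begin{equation}\label{eq:xi}
\rho/(2n)\le\|\xi\|\le3\rho .
\end{equation}

\emph{Step 3: rearrangements.} Apply Lemma~\ref{lem:order} to $\xi$. Fix a sign $\sigma$ and an ordering $\pi$ obtained from $\pi_\sigma$ by permuting $V$. It is $\sigma$-proper. Let $B_k$ be its bonuses when all signs equal $\sigma$, and define
\begin{equation}\label{eq:z}
z_k=c_k+\sum_{l\le k}\bigl(\xi_{\pi(l)}+\delta_j(G/n-B_l)\bigr),\qquad0\le k\le n.
\end{equation}
Then $z_0=0$, and $z_n=n$ by Lemma~\ref{lem:score}. By \eqref{eq:rho} and \eqref{eq:xi}, $|z_k-c_k|=O(\lambda r_{j-1})$ for all $k$. For $a\le k<b$, Lemma~\ref{lem:order} also gives
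\[
\sigma(z_k-c_k)\ge\rho/(4n^2)-O(\delta_j)\ge3r_j .
\]
For these $k$, every point within $2\delta_j$ of $z_k$ lies in $Z(k,j,\sigma)$. In particular, a multiple of $\delta_j$ nearest to $z_k$ is a site. For the other $k$, $\varphi_i(k,\cdot)$ vanishes, and near $z_k$ the function $\psi_i$ interpolates between values $\kappa_{ik}\theta_l$ with $l\ge j$. So for all $1\le k<n$,
\begin{equation}\label{eq:near}
\psi_i(x)=\delta_j\varphi_i(k,\sigma)+\kappa_{ik}\theta+O(\lambda\delta_j)\qquad\text{whenever }|x-z_k|\le2\delta_j .
\end{equation}

\emph{Step 4: one active site suffices.} Suppose that, for some $a\le K<b$, a multiple $w$ of $\delta_j$ nearest to $z_K$ is active. Let $\gamma=\sqrt\lambda\,\delta_j/4$, and use the ordering $\pi$ with the cuts
\[
z'_k=z_k+\gamma\bigl(k/n-\one[k\ge K]\bigr).
\]
This takes length $\gamma$ from seat $K$ and shares it equally among all $n$ seats. Since $|z'_K-w|\le3\delta_j/4$, the bump at $w$ gives the occupant of seat $K$ at least $\gamma$ back. No bump lowers anyone's utility. Indeed, bumps at $z'_k$ belong to agents of color $P_\sigma(k)$, and the agent to the right of that cut has a different color. By \eqref{eq:z} and \eqref{eq:near}, the utility of each agent $i$ under $F$ is at least
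\[
1+\theta+\xi_i+\delta_jG/n+\gamma/n-O(\lambda\delta_j).
\]
For small $\lambda$, the term $\gamma/n$ outweighs the error terms here and in \eqref{eq:old}. Every agent $i$ therefore gets more than $U_i$.

\emph{Step 5: there are at least $M$ such sites.} Let $K_\sigma$ be the seat of the $\lfloor v/2\rfloor$-th member of $V$ from the left in $\pi_\sigma$. All of $V$ is on the stage and some member sits further right, so $a\le K_\sigma<b$. For each $S\subseteq V$ of size $\lfloor v/2\rfloor$, permute $V$ in $\pi_\sigma$ so that the members of $S$ come first, and let $z_\sigma(S)$ be the cut with index $K_\sigma$ in \eqref{eq:z}. By Lemma~\ref{lem:score},
\[
z_\sigma(S)=C_\sigma+\sum_{i\in S}\bigl(\xi_i-\delta_j\beta_i^\sigma\bigr),
\]
where $C_\sigma$ does not depend on $S$. The vector $\xi$, which the protocol controls, cancels when we compare the two sides:
\[
z_-(S)-z_+(S)=C+\delta_j\sum_{i\in S}\beta_i^+ ,
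\]
where $C$ does not depend on $S$ either. For different sets $S$, these numbers are at least $4\delta_j$ apart. Let $w_\sigma(S)$ be a multiple of $\delta_j$ nearest to $z_\sigma(S)$. It is within $\delta_j/2$ of that cut, so the map $S\mapsto(w_+(S),w_-(S))$ is injective. There are $M^2$ sets $S$, so one of the two coordinates takes at least $M$ values.

By Step 4, it is enough that one of these sites is active. The probability that none is active is at most $(1-3/M)^M\le e^{-3}<1/20$.
\end{proof}

\subsection{Completing the proof}

Fix a deterministic protocol that asks at most $2^{n/250}$ queries. We may assume that it always outputs a connected allocation. Simulate its queries by probes, and append a direct probe at each of its output cuts. This makes at most $q$ probes.

Run it on the base profile, and let $X$ be its output. By Lemma~\ref{lem:hide}, all probes are safe except with probability $1/10$. Condition on a base profile for which they are. The run and $X$ are now fixed, and only the active sites are random.

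At each of the at most $q$ locations, at most two sites have a bump that is nonzero. The probability that any of these sites is active is at most $6q/M\le1/10$. If none is active, then $F$ and $F^0$ agree at every location, for every agent. Since the $F_i$ are strictly increasing, all probes have the same answers under both profiles. The protocol then outputs $X$ on $F$ as well, and $X$ gives the same utilities under both.

If $X$ is not proportional under $F^0$, the protocol has then failed. If it is, Lemma~\ref{lem:improve} shows that, except with probability $1/20$, some connected allocation exceeds all these utilities under $F$. By the union bound, the protocol succeeds on $F$ with probability at most
\[
\frac1{10}+\frac1{10}+\frac1{20}=\frac14 .
\]
The distribution of $F$ does not depend on the protocol, so the same bound holds for a randomized protocol by averaging over its random choices. Some profile in the support therefore has success probability at most $1/4$. \qed

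\section{Other Valuations and Approximate Optimality}\label{sec:other}

\citet{ortega2019} allow agents who attach no value to parts of the cake. Theorem~\ref{thm:lower} applies to this larger domain as it stands. Whether an algorithm exists there depends on the available queries.

\begin{theorem}\label{thm:general}
Consider arbitrary non-atomic valuations and $n\ge2$. With eval and cut queries only, no deterministic protocol always halts with a connected, proportional and Pareto-optimal allocation. If reverse cuts are also allowed, a NOM mechanism finds one with $O(n^22^n)$ queries.
\end{theorem}

\begin{proof}
For the first claim, run a protocol on uniform agents, and suppose that it halts with a connected proportional allocation. Let $x$ be its first cut and let $i$ occupy the second seat. Choose $\epsilon>0$ so that no point of $(x,x+2\epsilon]$ occurs in a query, an answer or the output. Move all of $i$'s value in $[x,x+\epsilon]$ into $[x+\epsilon,x+2\epsilon]$. No answer changes, because a cut query returns the smallest solution. The output is thus the same, but moving its first cut to $x+\epsilon$ is now a Pareto improvement.

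For the second claim, start with targets $t_i=1/n$ and visit the agents one by one, beginning with $f$. When visiting $i$, raise $t_i$ to the most that she can get in a connected allocation that meets the other agents' current targets. With reverse cuts, the last two steps of rightmost gains compute this value and such an allocation in $O(n2^n)$ queries. Output the last allocation, which meets all the final targets. A Pareto improvement would meet them too and exceed some $t_i$, contradicting the choice of $t_i$. Agent $f$ gets at least the value computed for her in the first round, so the proof of NOM in Theorem~\ref{thm:upper} applies unchanged.
\end{proof}

Finally, a standard discretization removes the exponential cost if small improvements may be overlooked.

\begin{theorem}\label{thm:approx}
For arbitrary non-atomic valuations and every integer $D\ge1$, one round of $Dn^2$ cut queries finds a connected proportional allocation such that no connected allocation raises every agent's utility by more than $2/(Dn)$.
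\end{theorem}

\begin{proof}
Each agent marks her quantiles at the multiples of $1/(Dn)$, which gives $Dn$ consecutive cells of equal value. For an interval $I$, let $\underline u_i(I)$ be the total value of her cells contained in $I$. Then $u_i(I)-2/(Dn)\le\underline u_i(I)\le u_i(I)$. Output a connected allocation $X$ that maximizes $\min_i\underline u_i(X_i)$.

This maximum is at least $1/n$. To see this, for $k=1,\dots,n-1$ give seat $k$ to the remaining agent with the leftmost $k/n$-mark, cut at that mark, and give the rest of the cake to the last agent. An allocation that raised every utility by more than $2/(Dn)$ would raise every $\underline u_i$, contradicting the choice of $X$.
\end{proof}

\section{Conclusion}

For hungry agents, a single mechanism can be connected, proportional, Pareto-optimal among connected allocations, and NOM. Any protocol with the first three properties, however, needs exponentially many queries in the worst case. The cost comes from exact efficiency: the lower bound makes no use of incentives, and it disappears once small improvements are ignored.

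Two questions remain open. The first is the base of the exponential, which our bounds place between $2^{1/250}$ and $2$. The second is how much fairness must be given up to make exact Pareto-optimality cheap. For hungry agents, handing the whole cake to one of them is Pareto-optimal and needs no queries. We do not know whether polynomially many queries suffice when every agent must receive a positive share.

\end{document}
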